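# The Best Polynomial Classifiers of Degree $D$ Fail to Shatter a Fraction $\Theta(D^{-m(n+1)^2})$ of the Sets of $2n+2$ Points

Claude

*Autonomous unpublished manuscript*

Sontag showed that a class of concepts given by a definable analytic function of $n$ parameters fails to shatter some nonempty open set of samples of length $2n+2$. We determine how small the unshattered set can be when the $k$ sample points are drawn uniformly from $[0,1]^m$. For polynomials of degree $D$, with $n$, $m$ and $k\ge 2n+2$ fixed, its least probability has order $D^{-m(n+j)^2/j}$, where $j=\min\{n,\lfloor k/2\rfloor-n\}$. For ReLU networks with $n$ weights and $4n\le k\le cn^2$, it is $\exp(-\Theta(\min\{m,n\}\,n^2))$. The network construction, though not the matching lower bound, extends to sigmoidal networks.

## 1 Introduction

A neural network with $n$ weights can shatter on the order of $n^2$ suitably chosen inputs (Koiran and Sontag 1997). Sontag (1997) raised the possibility that such inputs are atypical. He proved that no network, and more generally no definable analytic classifier with $n$ parameters, shatters a dense set of samples of length much beyond $2n$. In the analytic case the obstruction appears at length $2n+2$, and he showed by an example that this length cannot be lowered. Kowalczyk (1997) obtained a related result for threshold networks.

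What remains open to improvement is the conclusion. Sontag's theorem produces a nonempty open set of unshattered samples, but gives no estimate of its size. For a perceptron no estimate is needed, because a random sample is shattered with probability zero or one (Cover 1965). For nonlinear classes, the size of this set decides whether the theorem describes typical data or rare accidents.

This article finds the least possible size in two settings. For polynomial classifiers we obtain the exact order in the degree, with the other quantities fixed. The exponent reveals a second threshold: it decreases as the sample length grows from $2n+2$ to $4n$, and is constant from then on. For ReLU networks we obtain the order of the logarithm of the probability, with absolute constants, for all lengths between $4n$ and a constant multiple of $n^2$.

The closest earlier work concerns the minimal distance between sample points. Park et al. (2021) and Vardi et al. (2022) showed that well-separated samples of length $k$ can be shattered with far fewer than $k$ weights; see also Yang and Yang (2026). Siegel (2023) made Sontag's theorem quantitative in the opposite direction: a ReLU network needs $k/6$ weights to shatter all samples with separation $e^{-Ck}$. When $k$ is much larger than $n$, a guarantee based on separation alone must therefore exclude every sample that has two points within distance $e^{-Cn}$. Such samples have probability $e^{-O(mn)}$. We show that, for $m\le n$, the best failure probability has $mn^2$ in the exponent instead.

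### 1.1 Responses, Failure Probability

We use the terminology of Sontag (1997). A *response* with $n\ge1$ parameters and input dimension $m\ge 1$ is a function
$$\beta:\mathbb R^n\times\mathbb R^m\to\mathbb R .$$
Put $\operatorname{sign}y=1$ for $y>0$ and $\operatorname{sign}y=-1$ for $y\le0$. A sequence $\vec\varepsilon\in\{-1,1\}^k$ is *assignable* to a sample $(u_1,\dots,u_k)$ if some $x$ satisfies $\operatorname{sign}\beta(x,u_i)=\varepsilon_i$ for all $i$. The sample is *shattered* if every $\vec\varepsilon$ is assignable. It is *$\pm$-shattered* if at least one of $\vec\varepsilon$ and $-\vec\varepsilon$ always is.

Let $u_1,\dots,u_k$ be independent and uniform in $[0,1]^m$, and set
$$F_k(\beta):=\Pr[\text{the sample is not }\pm\text{-shattered}],\qquad F_k^+(\beta):=\Pr[\text{the sample is not shattered}].$$
All responses below are definable in Sontag's sense, so these events are measurable. Clearly $F_k\le F_k^+$. We bound $F_k$ from below and $F_k^+$ from above, so every result holds for both notions.

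Section 2 states the results. Section 3 proves the theorem on polynomials, and Section 4 the theorem on networks. Two probability estimates are left to the Appendix.

## 2 Precise Statements and Remarks

Sontag's example, applied to the first input coordinate, is a polynomial with $F_{2n+1}=0$. His theorem, in the local form of his remark 3.2, gives $F_k(\beta)>0$ for every polynomial $\beta$ once $k\ge2n+2$. For such $k$, define
$$p:=\lfloor k/2\rfloor,\qquad E(n,k):=\min_{1\le j\le p-n}\frac{(n+j)^2}{j}.$$
Since $(n+j)^2/j=4n+(n-j)^2/j$, the minimum is attained at $j=\min\{n,p-n\}$.

**Theorem 1.** *Fix $n,m\ge1$ and $k\ge2n+2$. There are constants $c,C>0$, depending only on $n,m,k$, such that for every integer $D\ge1$:*

*(a) every polynomial response $\beta$ of total degree at most $D$ has $F_k(\beta)\ge c\,D^{-mE(n,k)}$;*

*(b) some polynomial response $\beta$ of total degree at most $D$ has $F_k^+(\beta)\le C\,D^{-mE(n,k)}$.*

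The optimal failure probability thus has order $D^{-m(n+1)^2}$ at $k=2n+2$, and order $D^{-4mn}$ for every fixed $k\ge4n$.

**Remark 2.1.** The proof identifies the samples responsible. They contain $n+j$ pairs of points at distance about $D^{-1-n/j}$. Sontag's argument uses $n+1$ close pairs. Using more pairs allows each of them to be less close, and the most probable obstruction consists of $2n$ pairs at distance about $D^{-2}$.

By an *architecture* we mean a directed acyclic graph with $m$ input nodes and one output gate. Each gate forms an affine function of its predecessors. Each gate other than the output then applies an activation, which is $t_+=\max\{t,0\}$ in a *ReLU* architecture and $\sigma(t)=1/(1+e^{-t})$ in a *sigmoidal* one. Every edge coefficient and every bias is adjustable and counts as one weight. The depth is unrestricted.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold for all $n,m,k\ge1$, with $m_*:=\min\{m,n\}$.*

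*(a) If $k\ge4n$, every ReLU architecture with at most $n$ weights has $F_k\ge\exp(-Cm_*n^2)$.*

*(b) If $k\le cn^2$, some ReLU architecture with at most $n$ weights has $F_k^+\le\exp(-cm_*n^2)$, and so does some sigmoidal architecture with at most $n$ weights.*

**Corollary 2.1.** *Let $m\le\sqrt k$ and $0<\eta\le1/2$. The least number of weights in a ReLU architecture with $F_k^+\le\eta$ is, within absolute constant factors,*
$$\min\Big\{k,\ \sqrt{k+m^{-1}\ln(1/\eta)}\Big\}.$$

In this range, a linear number of weights becomes necessary only when the permitted failure probability is $\exp(-\Omega(mk^2))$.

**Remark 2.2.** As in Sontag's setting, we place no bound on the size or precision of coefficients and weights, and the constructions use this freedom. We do not determine the optimal failure probability for ReLU networks when $k<4n$, or for sigmoidal networks.

## 3 Proof of Main Result

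In this section $c$ and $C$ denote positive constants that depend only on $n,m,k$ and may change from line to line.

### 3.1 The Lower Bound

We prove a statement general enough to be used again for networks.

**Proposition 3.1.** *Let $\beta$ be a definable response with $n$ parameters, and let $K,L\ge1$ satisfy the following conditions.*

*(i) For every $N\ge n$, at most $(KN)^n$ sequences are assignable to any sample of length $N$.*

*(ii) For every $x$, the set $\{u\mid\beta(x,u)>0\}$ meets each line in a union of at most $L$ intervals.*

*If $j\ge1$, $\ell=n+j$ and $k\ge2\ell$, then*
$$F_k(\beta)\ge\tfrac12\Big(80\,m\ell L\,(2K\ell)^{n/j}\Big)^{-m\ell}.$$

Close pairs come from Sontag's proof, and Siegel (2023) combined them with bounds of the types (i) and (ii). Siegel's count on a full grid would require, for polynomials, pairs at distance $D^{-1-2n/j}$. To reach the sharp distance we use the random sampling method of Clarkson and Shor (1989).

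**Proof.** Put
$$N:=\big\lceil4\ell(2K\ell)^{n/j}\big\rceil,\qquad\delta:=\frac1{8mLN}.$$
A *close pair* is a pair $(u,u+h)$ with $u\in[0,\frac12]^m$ and $h\in[0,\delta]^m$. The close pairs form a subset of $[0,1]^{2m}$ of measure $(\delta/2)^m$. Say that $x$ *cuts* a pair if $\beta(x,\cdot)$ has different signs at its two points.

Fix $x$ and choose a close pair uniformly. Pass from $u$ to $u+h$ by changing one coordinate at a time. Given $h$ and all coordinates of $u$ except the $i$th, the $i$th step takes place on a fixed line. By (ii), the sign can change during this step only if the step contains one of at most $2L$ fixed points of that line. This has probability at most $4L\delta$. Hence $x$ cuts the pair with probability at most $4mL\delta=1/(2N)$.

Let $\pi$ be the probability that $\ell$ independent close pairs can all be cut by one parameter vector. Draw $N$ independent close pairs. For each $\ell$-element set $S\subseteq\{1,\dots,N\}$, let $A_S$ be the event that some $x$ cuts the pairs indexed by $S$ and no others.

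Condition on the pairs indexed by $S$. If some $x$ cuts them all, fix one such $x$. With probability at least $1/2$ it cuts none of the remaining pairs. Therefore $\Pr[A_S]\ge\pi/2$.

Different sets $S$ require different sign sequences on the $2N$ points. By (i), at most $(2KN)^n$ of the events $A_S$ occur together. Taking expectations and using $\binom N\ell\ge(N/\ell)^\ell$, we obtain
$$\pi\le2(2KN)^n(\ell/N)^\ell=2(2K\ell)^n(\ell/N)^j\le\tfrac12 .$$

If the first $2\ell$ points of a sample form $\ell$ close pairs that cannot all be cut at once, the sample is not $\pm$-shattered. This event has probability $(1-\pi)(\delta/2)^{m\ell}$. The proposition follows because $N\le5\ell(2K\ell)^{n/j}$. ∎

We use the following form of Warren's (1968) theorem, given by Goldberg and Jerrum (1995): *if $s\ge n$, then $s$ polynomials of degree at most $D$ in $n$ variables take at most $(8eDs/n)^n$ different patterns of positive, zero and negative values.*

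A polynomial response of degree at most $D$ therefore satisfies (i) with $K=8eD$. It satisfies (ii) with $L=D+1$. For each $1\le j\le p-n$, proposition 3.1 gives
$$F_k(\beta)\ge c\,\big(D^{1+n/j}\big)^{-m(n+j)}=c\,D^{-m(n+j)^2/j}.$$
This proves theorem 1(a).

### 3.2 The Construction

Fix an integer $d\ge1$. We construct a response of degree at most $Cd$ in which each parameter does two jobs. Its approximate value helps select a polynomial from a table with $d^n$ entries. Its exact value corrects one error made by that polynomial.

Let $P_a$, for $a\in\{1,\dots,d\}^n$, be polynomials on $\mathbb R^m$ of degree at most $D_0$. Say that a polynomial *nearly assigns* $\vec\varepsilon$ to a sample if it is nonzero at every sample point and its signs differ from $\vec\varepsilon$ in at most $n$ places. Call a sample in the cube *covered* if its points have distinct first coordinates and every $\vec\varepsilon$ is nearly assigned by some $P_a$.

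**Lemma 3.1.** *There are polynomial responses $\beta_1,\beta_2,\dots$ of degree at most $3nd+D_0$ such that each covered sample is shattered by $\beta_\rho$ for all sufficiently large $\rho$.*

**Proof.** Let $W(y)=(y-1)\cdots(y-d)$. Let $G_a(x)$ be the Lagrange polynomial, of degree $n(d-1)$, that equals $1$ at $a$ and $0$ at the other points of $\{1,\dots,d\}^n$. Writing $u^{(1)}$ for the first coordinate of $u$, define
$$\beta_\rho(x,u):=\Big[\prod_{i=1}^n\big(u^{(1)}-\rho W(x_i)\big)^2-\frac1\rho\Big]\cdot\sum_aG_a(x)P_a(u).$$

Suppose that $P_a$ nearly assigns $\vec\varepsilon$ to a covered sample. Let $t_1,\dots,t_n$ list the first coordinates of the points where it errs, padded with the value $2$ if there are fewer than $n$ errors. Since $a_i$ is a simple zero of $W$, the equation $\rho W(x_i)=t_i$ has, for large $\rho$, a solution that tends to $a_i$.

For these parameters, the second factor tends to $P_a(u)$. The first factor equals $-1/\rho$ at the erroneous points and is eventually positive at the other sample points. So $\vec\varepsilon$ is assigned for all large $\rho$. ∎

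We fill the table at random. The first ingredient is a polynomial version of the random cosine features of Rahimi and Recht (2007). Here $\|\cdot\|$ is the maximum norm.

**Lemma 3.2.** *There are a constant $c_0\in(0,1)$, depending only on $k$, and a random polynomial $\tau$ of degree at most $Cd$, with $|\tau|\le2$ on the cube, that have the following property. For each sample of $k$ distinct points in the cube, with probability at least $1/2$ all pairs $u,v$ of sample points satisfy*
$$|\tau(u)-\tau(v)|\ge c_0\min\{1,d\|u-v\|\}.\tag{3.1}$$

**Proof.** If $Y$ is uniform on an interval of length $\lambda$ and $0<s<1$, then
$$\Pr\big[|\sin Y|\le s\min\{1,\lambda\}\big]\le8s.\tag{3.2}$$
Indeed, the set where $|\sin y|\le r<1$ lies in intervals of length $\pi r$ centered at the multiples of $\pi$, and the range of $Y$ meets at most $\lambda/\pi+2$ of them.

Choose $\omega\in[0,d]^m$ and $\phi\in[0,2\pi]$ uniformly and independently, and let $f(u)=\cos(\omega\cdot u+\phi)$. Then
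$$|f(u)-f(v)|=2\,\Big|\sin\frac{\omega\cdot(u-v)}2\Big|\,\Big|\sin\Big(\frac{\omega\cdot(u+v)}2+\phi\Big)\Big|.$$
Given all but a suitable coordinate of $\omega$, the first angle is uniform on an interval of length $d\|u-v\|/2$. Given $\omega$, the second is uniform on an interval of length $2\pi$. Apply inequality 3.2 to both with $s=1/(16k^2)$, and sum over the pairs. With probability at least $1/2$, every pair satisfies
$$|f(u)-f(v)|\ge s^2\min\{1,d\|u-v\|\}.$$

By Taylor's theorem there is a polynomial $R$ of degree at most $Cd$ such that $R-\cos$ and its derivative are bounded by $s^2/(4m)$ on $[0,md+2\pi]$. Put $\tau(u)=R(\omega\cdot u+\phi)$. Replacing $f$ by $\tau$ changes $f(u)-f(v)$ by at most $\frac12s^2\min\{1,d\|u-v\|\}$. So we may take $c_0=s^2/2$. ∎

Set $\gamma:=1/(2p^3)$. Independently of $\tau$ and of one another, choose:

- a uniform sign $\pm$ and a uniform integer $r\in\{0,\dots,p\}$;
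- numbers $\alpha_1,\dots,\alpha_p$, uniform in $[-3,2]$;
- numbers $\lambda_1,\dots,\lambda_p\in(0,1]$ with $\Pr[\lambda_i\le s]=s^\gamma$.

Let $U$ be the union of the intervals $(\alpha_i,\alpha_i+\lambda_i)$ for $i\le r$. Let $Q(y)$ be the product of $(y-y')(y-y'')$ over the components $(y',y'')$ of $U$. Thus $Q$ is negative on $U$ and positive off its closure. Our random polynomial is
$$P:=\pm\,Q\circ\tau .$$
It has degree at most $Cd$, and it is almost surely nonzero on any given sample.

Now fix $\vec\varepsilon$. Let $I$ be the set of indices carrying its less frequent sign, with a tie broken arbitrarily, and let $V$ be the set of remaining indices. Then $|I|\le p$ and $|V|\ge2$. For a sample of distinct points, put
$$\Delta:=\min_{v\ne v'\in V}\|u_v-u_{v'}\|,\qquad\eta_i:=\min\Big\{1,\ d\min_{v\in V}\|u_i-u_v\|\Big\}\quad(i\in I).$$
Obtain $J$ from $I$ by deleting $n$ indices with the smallest values of $\eta_i$; if $|I|\le n$, let $J$ be empty. Set $X:=\prod_{i\in J}\eta_i$.

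**Lemma 3.3.** *For each sample of distinct points in the cube, $P$ nearly assigns $\vec\varepsilon$ with probability at least $c\,\Delta^{\gamma p}X$.*

**Proof.** It suffices that $P$ have the correct signs on $J\cup V$. With probability at least $c$, inequality 3.1 holds, $r=|J|$, and the random sign is the sign of $\vec\varepsilon$ on $V$. Condition on such an outcome, write $y_i=\tau(u_i)$, and allot one of the $r$ random intervals to each $i\in J$. It is enough to show that this interval, $(\alpha,\alpha+\lambda)$, contains $y_i$ and none of the $y_v$, $v\in V$, with probability at least $c\Delta^\gamma\eta_i$.

Let $(y_i-A,\,y_i+B)$ be the component of $\mathbb R\setminus\{y_v\mid v\in V\}$ that contains $y_i$, where $A$ or $B$ may be infinite. By inequality 3.1,
$$A,B\ge c_0\eta_i,\qquad A+B\ge g:=c_0\max\{\Delta,\eta_i\}.$$
The event $g/4\le\lambda\le g/2$ has probability $(2^{-\gamma}-4^{-\gamma})g^\gamma\ge c\Delta^\gamma$. On this event $\max\{A,B\}\ge\lambda$. Hence the acceptable values of $\alpha$ form a subinterval of $[-3,2]$ of length
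$$\min\{A,\lambda\}+\min\{B,\lambda\}-\lambda=\min\{A,B,\lambda\}\ge c_0\eta_i/4 .$$
This gives the required bound. ∎

We can now prove theorem 1(b). Let the $P_a$ be $d^n$ independent copies of $P$. For a given sample, the probability that none of them nearly assigns $\vec\varepsilon$ is at most $e^{-TX}$, where
$$T:=c\,d^n\Delta^{\gamma p}.$$

Let the sample be random as well, and condition on the points indexed by $V$. This fixes $T$. The $\eta_i$ become independent, and
$$\Pr[\eta_i\le s\text{ and }\eta_i<1]\le k(2s/d)^m\qquad(0<s\le1).$$
By lemma A.1, the conditional expectation of $e^{-TX}$ is at most
$$e^{-T}+C\sum_{j=1}^{p-n}d^{-m(n+j)}\,T^{-m(n+j)/j}.\tag{3.3}$$

Use $e^{-T}\le CT^{-mp^2}$ and substitute the value of $T$. Every exponent of $1/T$ is at most $mp^2$, and $\gamma p\cdot mp^2=m/2$. Since $\Delta\le1$ and $E(n,k)\le p^2$, expression 3.3 is at most
$$C\Delta^{-m/2}\Big(d^{-nmp^2}+\sum_{j=1}^{p-n}d^{-m(n+j)^2/j}\Big)\le C\Delta^{-m/2}d^{-mE(n,k)}.$$
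Moreover $\mathbb E\,\Delta^{-m/2}\le C$, because $\Pr[\Delta\le s]\le Cs^m$.

Summing over $\vec\varepsilon$, we find that the expected measure of the set of uncovered samples is at most $Cd^{-mE(n,k)}$. Fix a table for which this bound holds. Lemma 3.1 and Fatou's lemma give
$$\limsup_{\rho\to\infty}F_k^+(\beta_\rho)\le Cd^{-mE(n,k)},$$
so some $\beta_\rho$ satisfies twice this bound. Its degree is at most $C_1d$, with $C_1$ depending only on $n,m,k$.

For $D\ge C_1$, take $d=\lfloor D/C_1\rfloor$. The finitely many smaller values of $D$ are handled by enlarging $C$. This completes the proof of theorem 1. ∎

## 4 Neural Networks

All constants in this section are absolute.

We first prove theorem 2(a). An architecture with at most $n$ weights has at most $n$ gates and reads at most $m_*$ input coordinates. We may thus regard it as a response with $n$ parameters and input dimension $m_*$.

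To verify condition (i) of proposition 3.1, we follow Goldberg and Jerrum (1995). Fix an input and specify which gates are active. The affine value formed at each gate is then a polynomial in the weights of degree at most $n$. The output signs on $N$ inputs are therefore determined by the signs of at most $n2^nN$ such polynomials. Warren's theorem gives (i) with $K=8en2^n$.

For (ii), restrict the network to a line and evaluate its gates in order. Each gate at most doubles the number of intervals on which all gates evaluated so far are affine. So we may take $L=2^n$.

Apply proposition 3.1 with $j=n$ and $\ell=2n$. The quantity in parentheses there is $e^{O(n)}$, and the exponent is $-2m_*n$. This proves part (a).

For part (b), we encode a labeled set of real numbers by a list of instructions whose length depends on all of its gaps, instead of only the smallest. For $t_1<\dots<t_k$, put $g_i=t_{i+1}-t_i$ and define the *cost*
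$$\Lambda:=\sum_{i=1}^{k-1}|\ln(kg_i)|.$$
Storing bits in a weight and extracting them one at a time is a known technique (Koiran and Sontag 1997; Bartlett et al. 1998). So is projecting the sample to a line and using the position on that line to select a stored word (Park et al. 2021; Vardi et al. 2022). The additional ingredient here is a code of variable length.

**Lemma 4.1.** *For each integer $w\ge1$ there is a ReLU architecture with one input and $O(w)$ weights that shatters every set of $k$ real numbers with $k+\Lambda\le cw^2$. The outputs on the set can be taken to be $\pm1/2$.*

**Proof.** Let $H(y)=1$ for $y>0$ and $H(y)=0$ otherwise. We may use affine gates, $H$, and the product of a real number $y$ with a bit $b\in\{0,1\}$. Indeed, on any finite set of arguments, and for $\lambda$ large enough,
$$y=y_+-(-y)_+,\qquad H(y)=(\lambda y)_+-(\lambda y-1)_+,$$
$$by=\big(y-\lambda(1-b)\big)_+-\big(-y-\lambda(1-b)\big)_+ .$$
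These replacements multiply the number of weights by a constant.

Consider a machine with input $t$ and three registers: a position $\alpha$, a step $h$, and a sum $s$. An instruction consists of four bits $b_1,\dots,b_4$ and performs the update
$$h'=h+b_1h-\tfrac12b_2h,\qquad\alpha'=\alpha+b_3h,\qquad s'=s+b_4\big(H(t-\alpha)-H(t-\alpha')\big).$$
An instruction can thus double the step, halve it, or advance the position. An advance with $b_4=1$ adds $1$ to $s$ exactly when $\alpha<t\le\alpha'$.

Given the points and their labels, we write a program with $k$ phases. Put $t_0=t_1-1/k$ and $t_{k+1}=t_k+1/k$, so that $g_0=g_k=1/k$. Start with $\alpha=t_0$, $h=1/k$ and $s=0$. Phase $i$ begins with $\alpha\in[t_{i-1},t_i)$ and $h=1/k$, and proceeds as follows.

1. Double $h$ until $h\ge g_{i-1}$. Now $\alpha<t_i\le\alpha+h$.
2. While $h>g_i$, halve $h$, and then advance if $\alpha+h<t_i$. This preserves $\alpha<t_i\le\alpha+h$.
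3. Advance once more, with $b_4=1$ if and only if $\varepsilon_i=1$. Now $\alpha\in[t_i,t_{i+1})$.
4. Restore $h$ to $1/k$ by doubling or halving.

All other instructions have $b_4=0$. The tests in this description are made when the program is written, so the result is a fixed list of instructions. On input $t_i$, the only advance that passes the input is the one in step 3 of phase $i$. Hence the final value of $s-\frac12$ is $\varepsilon_i/2$.

Phase $i$ has $O(1+|\ln kg_{i-1}|+|\ln kg_i|)$ instructions. The whole program therefore has $O(k+\Lambda)$, which is at most $w^2$ for a suitable $c$. Pad it with zero instructions and divide it into $w$ blocks of length $w$. Let $\alpha_r$ and $h_r$ be the position and step at the start of block $r$. Let $z_r\in(0,1)$ be the binary fraction whose digits are the $4w$ bits of that block, followed by a $1$.

The $\alpha_r$ are nondecreasing, and the advance that passes $t_i$ belongs to the last block with $\alpha_r<t_i$. The network retrieves the code of that block as
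$$z=z_1+\sum_{r=2}^w(z_r-z_{r-1})H(t-\alpha_r),$$
and retrieves its initial position and step by the same formula. It then runs this block alone, starting from $s=0$. The bits are read by repeating $b=H(2z-1)$ and $z\leftarrow2z-b$. The output is $s-\frac12$.

Retrieval takes $O(w)$ weights, and each of the $w$ instructions takes $O(1)$. The architecture depends only on $w$. ∎

To prove theorem 2(b), let $w=\lfloor c_1n\rfloor$ and $m'=\min\{m,w\}$, where $c_1$ is a small constant. Since $1\le k\le cn^2$, we may assume $w\ge1$ by taking $c$ small. Feed an adjustable linear function of the first $m'$ input coordinates into the architecture of lemma 4.1. The result has $O(w)$ weights, which is at most $n$ when $c_1$ is small.

Apply lemma A.2 in dimension $m'$ with $z=c_2w^2$. Choose $c_2$, and then $c$, small enough that $k\le cn^2$ implies both that $z\ge8k$ and that $k+2z$ is within the bound of lemma 4.1. Then
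$$F_k^+\le e^{-m'z/4}\le e^{-cm_*n^2}.$$

For sigmoidal networks we use a simulation of the kind given by Koiran and Sontag (1997). The functions $t\,\sigma(\lambda t)$ converge uniformly to $t_+$ as $\lambda\to\infty$. Also, uniformly on compact sets,
$$st=\lim_{\theta\to0}\frac{\sigma(1+\theta s+\theta t)-\sigma(1+\theta s)-\sigma(1+\theta t)+\sigma(1)}{\theta^2\sigma''(1)} .$$
Each ReLU gate can therefore be approximated on compact sets, as closely as desired, by a fixed arrangement of four sigmoidal gates. This multiplies the number of weights by a constant, which we absorb into $c_1$. The outputs on the sample are $\pm1/2$, so a close enough approximation preserves their signs. This completes the proof of theorem 2. ∎

**Proof of corollary 2.1.** Piecewise linear interpolation in the first coordinate shatters almost every sample with $O(k)$ weights. If $n$ is a sufficiently large multiple of $\sqrt{k+m^{-1}\ln(1/\eta)}$, then $n\ge m$, and theorem 2(b) gives $F_k^+\le\eta$.

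Conversely, suppose that $n$ weights suffice. If $n>k/4$ there is nothing to prove. Otherwise theorem 2(a) gives $\ln(1/\eta)\le Cmn^2$. Some sample is shattered, so condition (i) also gives $2^k\le(8en2^nk)^n$, and hence $k\le Cn^2$. ∎

## Appendix

The first estimate is the reason no logarithmic factor appears in theorem 1.

**Lemma A.1.** *Let $1\le n<p$ and $d\ge1$. Consider at most $p$ independent random variables $\eta_i\in(0,1]$ satisfying*
$$\Pr[\eta_i\le s\text{ and }\eta_i<1]\le C_0(s/d)^m\qquad(0<s\le1).$$
*Let $X$ be the product of all but the $n$ smallest, an empty product being $1$. Then for every $T>0$,*
$$\mathbb E\,e^{-TX}\le e^{-T}+C\sum_{j=1}^{p-n}d^{-m(n+j)}T^{-m(n+j)/j},$$
*where $C$ depends only on $C_0,n,m,p$.*

**Proof.** We claim that for every $t>0$,
$$\Pr[X\le t\text{ and }X<1]\le C\sum_{j=1}^{p-n}d^{-m(n+j)}\,t^{m(n+j)/j}.\tag{A.1}$$
The lemma follows by integrating this against $Te^{-Tt}\,dt$ over $(0,\infty)$, since the event $X=1$ contributes at most $e^{-T}$.

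If $X<1$, then exactly $\ell=n+j$ of the variables are less than $1$, for some $1\le j\le p-n$. Fix $j$, these variables, and their order; the number of choices is bounded. Rename them so that $\eta_1\le\dots\le\eta_\ell<1$, and define integers $r_1\ge\dots\ge r_\ell\ge0$ by
$$2^{-r_i-1}<\eta_i\le2^{-r_i}.$$
A given sequence $(r_i)$ has probability at most $Cd^{-m\ell}2^{-m(r_1+\dots+r_\ell)}$. Put
$$S:=\sum_{i>n}r_i,\qquad b:=\sum_{i>n}(r_{n+1}-r_i)=jr_{n+1}-S\ge0 .$$
Summing over $r_1,\dots,r_n\ge r_{n+1}$ gives at most
$$Cd^{-m\ell}\,2^{-mnr_{n+1}-mS}=Cd^{-m\ell}\,2^{-mS\ell/j}\,2^{-mnb/j}.$$

At most $(b+1)^j$ sequences $(r_{n+1},\dots,r_\ell)$ have given values of $S$ and $b$. The series $\sum_b(b+1)^j2^{-mnb/j}$ converges because $n\ge1$. Finally, $X\le t$ forces $2^{-S}<2^jt$, so the remaining geometric series in $S$ is at most $Ct^{m\ell/j}$. This proves inequality A.1. ∎

The second estimate bounds the cost, as defined in Section 4, of the best projection of a random sample.

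**Lemma A.2.** *Let $u_1,\dots,u_k$ be independent and uniform in $[0,1]^m$, and let $z\ge8k$. With probability at least $1-e^{-mz/4}$, there is a vector $\xi\in\mathbb R^m$ such that the numbers $\xi\cdot u_i$ are distinct and form a set of cost at most $2z$.*

**Proof.** Write $\ln_+=\max\{\ln,0\}$. Let $y_1,\dots,y_k$ be distinct real numbers in any order, and put $q_i=\min_{j<i}|y_i-y_j|$ for $i\ge2$. We first show that their cost satisfies
$$\Lambda\le3k+2\sum_i|y_i|+\sum_{i\ge2}\ln_+\frac1{kq_i}.\tag{A.2}$$

The increasing function $\psi(y)=y/(1+|y|)$ takes values in $(-1,1)$. For $y<y'$ it satisfies
$$y'-y\le\big(\psi(y')-\psi(y)\big)(1+|y|)(1+|y'|).$$
Hence $\ln_+\big(k(y'-y)\big)\le k\big(\psi(y')-\psi(y)\big)+|y|+|y'|$. Summing over consecutive points bounds the sum of $\ln_+(kg)$ over all gaps $g$ by $2k+2\sum|y_i|$.

Next insert the points one at a time. The point $y_i$ either creates a new outer gap of length $q_i$, or divides a gap $g$ into one of length $q_i$ and one of length at least $g/2$. In either case the sum of $\ln_+(1/(kg))$ over the gaps grows by at most $\ln_+(1/(kq_i))+\ln2$. This proves inequality A.2.

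We now find random variables $X_2,\dots,X_k$, with $X_i$ depending only on $u_1,\dots,u_i$, such that almost surely some projection with distinct values has $\Lambda\le6k+\sum X_i$, and
$$\mathbb E\big[e^{mX_i/2}\mid u_1,\dots,u_{i-1}\big]\le e^{2m}.\tag{A.3}$$

Suppose first that $m=1$. Take $y_i=u_i$ and $X_i=\ln_+(1/(kq_i))$. Given the earlier points, $\Pr[kq_i\le s]\le2s$. The expectation in inequality A.3 is therefore at most $1+\int_1^\infty2r^{-2}\,dr=3$.

Suppose now that $m\ge2$. Using the Euclidean norm, put
$$\rho_{ij}:=\frac{|u_i-u_j|}{\sqrt m}\le1,\qquad S_i:=\frac1{i-1}\sum_{j<i}\frac1{\rho_{ij}}\ge1,\qquad X_i:=\ln S_i .$$
Fix a sample of distinct points. Let $\xi$ have independent normal coordinates of mean $0$ and variance $1/m$, and put $y_i=\xi\cdot u_i$. Then $\mathbb E|y_i|\le1$, and $y_i-y_j$ is normal with standard deviation $\rho_{ij}$. It follows that $\Pr[kq_i\le s]\le sS_i$, and so
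$$\mathbb E\,\ln_+\frac1{kq_i}\le\int_0^\infty\min\{1,S_ie^{-r}\}\,dr=X_i+1 .$$
By inequality A.2, some $\xi$ gives distinct values with $\Lambda\le6k+\sum X_i$.

A Euclidean ball of radius $r\sqrt m$ has volume at most $(2\pi e)^{m/2}r^m\le(5r)^m$. Given the earlier points, we thus have $\Pr[\rho_{ij}\le r]\le(5r)^m$, which implies $\mathbb E\,\rho_{ij}^{-m/2}\le2\cdot5^{m/2}\le e^{2m}$. Since $m/2\ge1$, Jensen's inequality gives the same bound for the conditional expectation of $S_i^{m/2}$. This is inequality A.3.

In both cases $\mathbb E\exp\big(\frac m2\sum X_i\big)\le e^{2mk}$. By Markov's inequality,
$$\Pr\Big[\sum X_i>z\Big]\le e^{2mk-mz/2}\le e^{-mz/4}.$$
Outside this event, almost surely some projection has $\Lambda\le6k+z\le2z$. ∎
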